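# An Inexact Smoothing Method with Polynomially Many Evaluations for Second-Order Cone Complementarity Problems with Jacobians in a Convex Cartesian Mixed $P_0$ Set

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study second-order cone complementarity problems (SOCCP) whose Jacobians lie in a compact convex set of matrices with the Cartesian mixed $P_0$-property. The set may be an unknown member of a given Lipschitz family with finitely many parameters. An inexact, derivative-free smoothing method is shown to reduce the smoothed residual below $\varepsilon$ with a number of function evaluations that is polynomial in the dimension, the number of parameters, $\log(1/\varepsilon)$ and the logarithms of two norm bounds. Neither monotonicity nor a finite handicap is required. The work between evaluations is not polynomially bounded. For affine rational data we identify the computational cost of the same task: it is polynomial-time equivalent to the $P$-matrix linear complementarity problem.

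**Key–Words:** Second-order cone complementarity problem, Cartesian mixed $P_0$-property, Inexact smoothing method, Evaluation complexity, $P$-matrix linear complementarity problem

## 1 Introduction

Let $K=K^{n_1}\times\cdots\times K^{n_m}\subset R^n$ be a product of second-order cones
$$K^d=\{(x_0,\bar x)\in R\times R^{d-1}:\ x_0\ge\|\bar x\|\},$$
and let $F:R^N\to R^{n+l}$ be continuously differentiable, where $N=2n+l$. The second-order cone complementarity problem (SOCCP) asks for $w=(x,s,p)\in R^n\times R^n\times R^l$ with
$$x\in K,\quad s\in K,\quad \langle x,s\rangle=0,\quad F(x,s,p)=0. \tag{1}$$
The usual explicit problem has $l=0$ and $F=f(x)-s$. If, in addition, every $n_i=1$ and $f$ is affine, (1) is a linear complementarity problem (LCP).

Chi, Wan and Chen [1] rewrite (1) as a system $G(z)=0$ and apply an inexact smoothing Newton method. They replace monotonicity by the Cartesian mixed $P_0$-property of $F'$ [2] and a condition on level sets. Their analysis gives no bound on the total effort needed to reach $\|G(z)\|\le\varepsilon$.

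Polynomial bounds are known for monotone problems and problems close to them. Dai, Diao, Liu and Zhang [3] recently obtained one for a smoothing Newton method in symmetric cone programming. Interior point methods for $P_*(\kappa)$ problems are polynomial in the handicap $\kappa$ [4], or in its best value under rescaling [5]. The handicap of a $P_0$-matrix can be infinite. Even for the LCP with a $P$-matrix (P-LCP) we know of no polynomial-time algorithm (see, e.g., [6]).

For nonlinear $F$ there is a prior question: do polynomially many values of $F$ contain enough information to solve the problem? We prove that they do when the Cartesian mixed $P_0$-property holds throughout a compact convex set containing the Jacobians. If the set belongs to a given Lipschitz family with $k$ parameters, then
$$O\big(mN(N+k)\log(\beta L/\varepsilon)\big)$$
inexact evaluations suffice to reach $\|G(z)\|\le\varepsilon$, where $\beta$ and $L$ are the norm bounds of Assumption 5 (Theorem 10). This assumption is stronger than the pointwise one in [1]. It covers monotone Lipschitz problems. It also covers $f(x)=Mx+g(x)$, with $M$ an unknown Cartesian $P_0$-matrix and $g$ an unknown blockwise monotone Lipschitz map, which is the block form of the Sandberg–Willson equations [7]. To our knowledge, no polynomial bound was available for this class.

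The closest earlier results concern contractions. Chen, Li and Yannakakis [8] found fixed points of max-norm contractions with polynomially many queries, and Haslebacher, Lill, Schnider and Weber [9] treated $\ell_p$-norms. A polynomial-time version for the max norm is reported in [10]. We take from [8, 9] the idea of discarding candidates at a query point whose existence is proved topologically. Our new step shows that convexity of a set of nonsingular matrices can replace the contraction property, and that an antipodal argument allows this set to be unknown.

We then turn to running time. For affine rational $F$ with the Cartesian mixed $P_0$-property, reaching $\|G(z)\|\le\varepsilon$ is polynomial-time equivalent to the P-LCP, whatever the number and sizes of the cones (Theorem 14). The proof uses the polyhedral approximation of Ben-Tal and Nemirovski [11].

Section 2 collects the tools. Section 3 states the method and proves that it is well defined. Section 4 counts evaluations, Section 5 treats affine problems, and Section 6 sums up.

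## 2 Some Preliminaries

Norms are Euclidean for vectors and spectral for matrices. Blocks refer to the partition $n=n_1+\cdots+n_m$. For a set $\mathcal J$ of matrices we write $\mathcal Jd=\{Jd:J\in\mathcal J\}$.

A vector $v=(v_0,\bar v)\in R^d$, $d\ge2$, has the spectral factorization (see, e.g., [12])
$$v=\lambda_1u^{(1)}+\lambda_2u^{(2)},\qquad \lambda_i=v_0+(-1)^i\|\bar v\|,\qquad u^{(i)}=\tfrac12(1,(-1)^i\omega),$$
where $\|\omega\|=1$ and $\bar v=\|\bar v\|\omega$. Put $e=(1,0,\dots,0)$. For $\mu\ge0$ define
$$\psi_\mu(v)=\sqrt{v^2+4\mu^2e}=\sum_{i=1}^2\sqrt{\lambda_i^2+4\mu^2}\;u^{(i)}.$$
For $d=1$ this is the scalar formula, and on $R^n$ it is applied to each block. We have $\psi_0(v)=2\Pi_K(v)-v$, where $\Pi_K$ is the projection onto $K$.

**Property 1** *Each block of $\psi_\mu$ is nonexpansive, and $\|\psi_\mu(v)-\psi_0(v)\|\le2\mu\sqrt m$ for all $v\in R^n$.*

**Proof.** For two pairs of spectral vectors, expanding the square gives
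$$\Big\|\sum_ia_iu^{(i)}-\sum_jb_j\hat u^{(j)}\Big\|^2=\sum_{i,j}\langle u^{(i)},\hat u^{(j)}\rangle(a_i-b_j)^2 .$$
The weights are nonnegative and sum to one. Both claims thus follow from the corresponding scalar inequalities. □

**Definition 2** *([2]) Let $Q=[A\ B\ C]$ with $A,B\in R^{(n+l)\times n}$ and $C\in R^{(n+l)\times l}$. Then $Q$ has the Cartesian mixed $P_0$-property if $C$ has full column rank and, whenever $A\xi+B\eta+C\varphi=0$ and $(\xi,\eta)\ne0$, some block satisfies $(\xi_i,\eta_i)\neq0$ and $\langle\xi_i,\eta_i\rangle\ge0$. If the last inequality can always be made strict, $Q$ has the Cartesian mixed $P$-property.*

A matrix $M\in R^{n\times n}$ is a *Cartesian $P_0$-matrix* if every $u\ne0$ has a block with $u_i\ne0$ and $\langle u_i,(Mu)_i\rangle\ge0$. In that case $[M\ \ {-I}]$ has the Cartesian mixed $P_0$-property. With strict inequality, $M$ is a *Cartesian $P$-matrix*. For blocks of size one these are the matrices with nonnegative, respectively positive, principal minors. An LCP with a $P$-matrix has exactly one solution [13].

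**Property 3** *(Borsuk's theorem; see [14]) Let $X\subset R^N$ be a cube centered at $0$ and let $r:X\to R^N$ be continuous. If $r|_{\partial X}$ is homotopic in $R^N\setminus\{0\}$ to an odd map, then $r$ has a zero in $X$.*

## 3 Inexact Smoothing Method

We use the regularized Chen–Harker–Kanzow–Smale function [15, 1]
$$\phi(\mu,x,s)=(1+\mu)(x+s)-\psi_\mu\big((1-\mu)(x-s)\big),$$
with the constant $4\mu^2$ that appears in the derivative formulas of [1]. For $z=(\mu,w)$ put
$$\Phi(z)=\begin{pmatrix}\phi(\mu,x,s)\\F(w)\end{pmatrix},\qquad G(z)=\begin{pmatrix}\exp(\mu)-1\\ \Phi(z)\end{pmatrix},\qquad H_\mu(w)=\begin{pmatrix}\phi(\mu,x,s)/(1+\mu)\\F(w)\end{pmatrix}.$$
Since $\phi(0,x,s)=2(x-\Pi_K(x-s))$, the zeros of $H_0=\Phi(0,\cdot)$ are the solutions of (1). Property 1 gives
$$\|\Phi(\mu,w)-\Phi(0,w)\|\le2\mu(\|w\|+\sqrt m),\qquad 0\le\mu\le1. \tag{2}$$

For a block diagonal $W\in R^{n\times n}$ and $Q=[A\ B\ C]$, let
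$$J(W,Q)=\begin{pmatrix}I-W&I+W&0\\A&B&C\end{pmatrix}.$$
This matrix depends affinely on $(W,Q)$, and its norm is at most $\|Q\|+2$ when $\|W\|\le1$.

**Lemma 4** *Let $Q$ have the Cartesian mixed $P_0$-property and let $W$ be block diagonal.*

*(i) $J(W,Q)$ is nonsingular if $\|W\|<1$. Under the Cartesian mixed $P$-property, $\|W\|\le1$ suffices.*

*(ii) If $\|J(0,Q)^{-1}\|\le\beta$, $0<\mu<1$ and $\|W\|\le1-\mu$, then the smallest singular value of $J(W,Q)$ is at least*
$$\delta(\mu)=\frac1\beta\Big(\frac{\mu}{1+2\beta}\Big)^m .$$

**Proof.** (i) A kernel vector $(\xi,\eta,\varphi)$ satisfies $\xi_i+\eta_i=W_i(\xi_i-\eta_i)$ for every $i$. If $\|W\|\le1$, this gives $\langle\xi_i,\eta_i\rangle\le0$. If $\|W\|<1$, the inequality is strict whenever $(\xi_i,\eta_i)\ne0$. Definition 2 forces $(\xi,\eta)=0$, and then $\varphi=0$.

(ii) Write $J(W,Q)=J_0-V_1WV_2$, where $J_0=J(0,Q)$, $V_1=[I\ \ 0]^T$ and $V_2=[I\ \ {-I}\ \ 0]$. Put $T=V_2J_0^{-1}V_1$, so that $\|T\|\le2\beta$. For block diagonal $W'$,
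$$\det(I-W'T)=\det J(W',Q)/\det J_0 .$$
By (i) and continuity, this number is nonnegative whenever $\|W'\|\le1$.

Given $u\in R^n$, write $u=Et$, where the $i$th column of $E\in R^{n\times m}$ is a unit vector supported in block $i$. Let $Y=E^TWTE$. Let $D$ be a random $m\times m$ diagonal matrix with independent entries, equal to $0$ with probability $\mu$ and to $1/(1-\mu)$ otherwise. The matrix $EDE^TW$ is block diagonal with norm at most one, so
$$\det(I-DY)=\det(I-EDE^TWT)\ge0 .$$
The left side is affine in each entry of $D$, and each entry has mean one. Its expectation is therefore $\det(I-Y)$. The event $D=0$ shows that $\det(I-Y)\ge\mu^m$. As $\|I-Y\|\le1+2\beta$, we get
$$\|(I-WT)u\|\ge\|(I-Y)t\|\ge\mu^m(1+2\beta)^{1-m}\|u\|.$$
The identity
$$J(W,Q)^{-1}=J_0^{-1}+J_0^{-1}V_1(I-WT)^{-1}WV_2J_0^{-1}$$
now yields $\|J(W,Q)^{-1}\|\le\beta\big(1+2\beta(1+2\beta)^{m-1}\mu^{-m}\big)\le1/\delta(\mu)$. □

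**Assumption 5** *We are given numbers $\beta,L\ge2$ and a family $\{\mathcal F_\theta\}_{\theta\in\Theta}$, $\Theta\subset[-1,1]^k$, of nonempty compact convex sets of matrices such that:*

*(a) every $Q$ in every $\mathcal F_\theta$ has the Cartesian mixed $P_0$-property, $\|Q\|\le L$ and $\|J(0,Q)^{-1}\|\le\beta$;*

*(b) the Hausdorff distance between $\mathcal F_\theta$ and $\mathcal F_{\theta'}$ is at most $L\|\theta-\theta'\|_\infty$;*

*(c) $\|F(0)\|\le L$, and there is a $\theta^*\in\Theta$, not given, with $F'(w)\in\mathcal F_{\theta^*}$ for all $w$.*

The case $k=0$ is that of one known set. Finite $\beta$ and $L$ then exist by compactness and Lemma 4(i). Define
$$\mathcal J_{\theta,\mu}=\{J(W,Q):\ W\text{ block diagonal},\ \|W\|\le1-\mu,\ Q\in\mathcal F_\theta\}.$$
These sets are compact and convex.

**Lemma 6** *Under Assumption 5, for $0\le\mu<1$ and all $w,w'$,*
$$H_\mu(w)-H_\mu(w')\in\mathcal J_{\theta^*,\mu}(w-w'). \tag{3}$$
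*If all singular values of the matrices in $\mathcal J_{\theta^*,\mu}$ are at least $\delta>0$, then $H_\mu$ is a homeomorphism of $R^N$ and its zero has norm at most $(2\mu\sqrt m+L)/\delta$. For $\mu>0$ one may take $\delta=\delta(\mu)$.*

**Proof.** The mean of $F'$ over the segment $[w',w]$ lies in $\mathcal F_{\theta^*}$. By Property 1, each block of $v\mapsto\psi_\mu((1-\mu)v)/(1+\mu)$ is $(1-\mu)$-Lipschitz. Its increment is thus $W_i(v_i-v_i')$ for some matrix with $\|W_i\|\le1-\mu$. Taking $v=x-s$ and $v'=x'-s'$ gives (3).

Hence $\|H_\mu(w)-H_\mu(w')\|\ge\delta\|w-w'\|$. The range of $H_\mu$ is closed, and it is open by invariance of domain, so $H_\mu$ is a homeomorphism. Finally, $\|H_\mu(0)\|\le2\mu\sqrt m+L$. The last claim is Lemma 4(ii). □

The method needs only an approximate form of (3), so we state it for a general map $H:R^N\to R^N$. Its data are numbers $0<\delta\le\Lambda$ and $R_0>0$, and nonempty compact convex sets $\mathcal J_1,\dots,\mathcal J_\nu$ of $N\times N$ matrices with all singular values in $[\delta,\Lambda]$. We suppose that, for some unknown $j^*$ and $w^*$ with $\|w^*\|\le R_0$,
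$$\operatorname{dist}\big(H(w),\mathcal J_{j^*}(w-w^*)\big)\le\frac\delta{16}\|w-w^*\|\quad\text{for all }w. \tag{4}$$
For a tolerance $0<\epsilon\le\Lambda R_0$, put
$$\rho=\frac{\epsilon}{4\Lambda},\qquad h=\frac{\delta\rho}{16\Lambda},\qquad\tau=\frac{\delta\rho}{16}.$$
A *candidate* is a pair $(c,j)$ with $\|c\|\le R_0$ and $1\le j\le\nu$. It *explains the value $r$ at $w$* if
$$\|w-c\|\ge\rho\quad\text{and}\quad\operatorname{dist}\big(r,\mathcal J_j(w-c)\big)\le\frac\delta4\|w-c\|. \tag{5}$$

**Algorithm 7** *(An inexact derivative-free method)*

**Step 0** *Take an $h$-net of the ball $\|c\|\le R_0$ consisting of at most $(3R_0/h)^N$ of its points. Let $\mathcal C_0$ be the set of all pairs $(c,j)$ with $c$ in the net. Triangulate the cube $X=[-4\Lambda R_0/\delta,\,4\Lambda R_0/\delta]^N$ into simplices of diameter at most $h$. Set $t:=0$.*

**Step 1** *Choose a vertex $w_t$ at which every $r\in R^N$ is explained by at most $\big(1-\frac1{2N+2}\big)|\mathcal C_t|$ members of $\mathcal C_t$.*

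**Step 2** *Obtain any $r_t$ with $\|r_t-H(w_t)\|\le\tau$. If $\|r_t\|\le\epsilon-\tau$, return $w_t$.*

**Step 3** *Let $\mathcal C_{t+1}$ consist of the members of $\mathcal C_t$ that explain $r_t$ at $w_t$. Set $t:=t+1$ and go to Step 1.*

**Theorem 8** *Suppose that (4) holds. Then every $\mathcal C_t$ is nonempty and the vertex required in Step 1 exists. Thus Algorithm 7 is well defined.*

**Proof.** The proof has three parts.

(i) Let $c^*$ be a point of the net within $h$ of $w^*$. We show that $(c^*,j^*)$ is never discarded. If Step 2 does not stop, then $\|H(w_t)\|>\epsilon-2\tau\ge\frac{31}{32}\epsilon$. By (4), $\|H(w_t)\|\le\frac{17}{16}\Lambda\|w_t-w^*\|$. Hence $\|w_t-w^*\|\ge2\rho$, and $\|w_t-c^*\|\ge\rho$ because $h\le\rho/16$. Moreover,
$$\operatorname{dist}\big(r_t,\mathcal J_{j^*}(w_t-c^*)\big)\le\tau+\frac\delta{16}(\|w_t-c^*\|+h)+\Lambda h\le\frac\delta4\|w_t-c^*\|.$$
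So (5) holds.

(ii) Assume that no vertex is suitable in Step 1. At each vertex $v$, choose a value $r(v)$ that fewer than $|\mathcal C_t|/(2N+2)$ candidates fail to explain. Extend $r$ affinely over each simplex to a continuous map on $X$. By counting, for any $2N+2$ vertices there is one candidate that explains all their values.

Let $w$ lie in a simplex whose vertex values are all explained by $(c,j)$. Then $\|w-c\|\ge\rho-h\ge\rho/2$, and each vertex $v$ of the simplex satisfies
$$\operatorname{dist}\big(r(v),\mathcal J_j(w-c)\big)\le\frac\delta4(\|w-c\|+h)+\Lambda h\le\frac\delta4\|w-c\|+\frac{\delta\rho}8\le\frac\delta2\|w-c\|.$$
The set $\mathcal J_j(w-c)$ is convex, and $r(w)$ is a convex combination of the vertex values. Therefore
$$r(w)=J(w-c)+a\quad\text{with }J\in\mathcal J_j,\quad\|a\|\le\frac\delta2\|w-c\|. \tag{6}$$
In particular $\|r(w)\|\ge\frac\delta2\|w-c\|>0$. Every simplex has such a candidate, so $r$ has no zero in $X$.

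(iii) Let $w\in\partial X$. A simplex containing $w$ and one containing $-w$ have together at most $2N+2$ vertices. Thus (6) holds at $w$ and at $-w$ with the same candidate:
$$r(w)=J(w-c)+a,\qquad r(-w)=J'(-w-c)+a',\qquad J,J'\in\mathcal J_j .$$
For $\sigma\in[0,1]$ the matrix $\sigma J+(1-\sigma)J'$ lies in $\mathcal J_j$. Since $\|w\|\ge4\Lambda R_0/\delta$,
$$\|\sigma r(w)-(1-\sigma)r(-w)\|\ge\delta\|w\|-\Lambda R_0-\frac\delta2(\|w\|+R_0)\ge\frac12\Lambda R_0>0 .$$
Moving $\sigma$ from $1$ to $1/2$ deforms $r|_{\partial X}$ to an odd map without meeting $0$. By Property 3, $r$ has a zero. This contradicts (ii). □

## 4 Complexity Analysis

**Theorem 9** *Suppose that (4) holds. For any evaluation errors of norm at most $\tau$, Algorithm 7 returns $w$ with $\|H(w)\|\le\epsilon$ after at most*
$$1+(2N+2)\Big(\ln\nu+N\ln\frac{192\Lambda^2R_0}{\delta\epsilon}\Big)$$
*evaluations.*

**Proof.** After $t$ evaluations without stopping, Theorem 8 and Step 1 give
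$$1\le|\mathcal C_t|\le\exp\Big(-\frac t{2N+2}\Big)\,\nu\,(3R_0/h)^N .$$
Here $3R_0/h=192\Lambda^2R_0/(\delta\epsilon)$. The test in Step 2 ensures the residual bound. □

We can now prove the main result.

**Theorem 10** *Suppose that Assumption 5 holds, and let $0<\varepsilon<1$.*

*(i) Algorithm 7, applied to $H_\mu$ with $\mu=\varepsilon/4$, yields $z=(\mu,w)$ with $\|G(z)\|\le\varepsilon$ after*
$$O\big(mN(N+k)\log(\beta L/\varepsilon)\big)$$
*evaluations of $F$. Each may carry an arbitrary error of norm at most $\tau$, where $\log(1/\tau)=O(m\log(\beta L/\varepsilon))$. The implied constants are absolute.*

*(ii) If the solution set of (1) is nonempty and bounded, then as $\varepsilon\to0$ these points satisfy $\|\Phi(0,w)\|=O(\varepsilon)$, and their distance to the solution set tends to zero.*

*(iii) Suppose that a lower bound $\delta_0\in(0,1]$ is given for the singular values of all matrices in all the sets $\mathcal J_{\theta,0}$. Then (1) has a unique solution, and Algorithm 7, applied to $H_0$, finds a point within $\varepsilon$ of it after $O\big(N(N+k)\log(L/(\delta_0\varepsilon))\big)$ evaluations.*

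**Proof.** (i) Take $\delta=\delta(\mu)$, $\Lambda=L+2$, $R_0=(2\sqrt m+L)/\delta$ and $\epsilon=\varepsilon/4$. Divide $[-1,1]^k$ into $\lceil32L/\delta\rceil^k$ equal cubes, and select one point of $\Theta$ from each cube that meets $\Theta$. Let $\mathcal J_1,\dots,\mathcal J_\nu$ be the sets $\mathcal J_{\theta,\mu}$ of the selected points. By Lemma 4 their singular values lie in $[\delta,\Lambda]$.

Some selected point is within $\delta/(16L)$ of $\theta^*$ in the max norm. Assumption 5(b) and Lemma 6 then give (4), with $w^*$ the zero of $H_\mu$. Since $\log(1/\delta)=O(m\log(\beta/\varepsilon))$, Theorem 9 and the definition of $\tau$ give the stated bounds. At the output,
$$\|G(z)\|\le\exp(\mu)-1+2\|H_\mu(w)\|\le\varepsilon .$$

(ii) We use a connectedness argument familiar from the theory of $P_0$-functions [16]. Let $\Omega$ be an open ball containing the solution set, and choose $a>0$ with $\|\Phi(0,\cdot)\|\ge2a$ on $\partial\Omega$. By Lemma 6, $\Phi(\mu,\cdot)$ is a homeomorphism, so the set $\{w:\|\Phi(\mu,w)\|\le a\}$ is connected. For small $\varepsilon$, (2) shows that this set contains a solution and misses $\partial\Omega$. It also contains the output, which therefore lies in $\Omega$. Now (2) gives $\|\Phi(0,w)\|=O(\varepsilon)$, and every accumulation point solves (1).

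(iii) Repeat (i) with $\mu=0$, $\delta=\delta_0$, $R_0=L/\delta_0$ and $\epsilon=\delta_0\varepsilon$. Lemma 6 gives a unique solution $w^*$, and (3) gives $\|w-w^*\|\le\|H_0(w)\|/\delta_0$. □

For $k=0$, a number $\delta_0$ as in (iii) exists whenever the set consists of matrices with the Cartesian mixed $P$-property. This follows from Lemma 4(i) and compactness.

In the next result the method is told nothing about $f$ except its type and a norm bound.

**Corollary 11** *Let $l=0$ and $F=f(x)-s$, with $f$ continuously differentiable and $\|f(0)\|\le L_0$ for a given $L_0\ge2$. Put $\Gamma=m\log L_0+\log(n/\varepsilon)$.*

*(i) Suppose $f(x)=Mx+(g_1(x_1),\dots,g_m(x_m))$, where $M$ is an unknown Cartesian $P_0$-matrix with $\|M\|\le L_0$ and the $g_i$ are unknown monotone $L_0$-Lipschitz maps. Then $O(mn^3\Gamma)$ evaluations of $f$ suffice to reach $\|G(z)\|\le\varepsilon$.*

*(ii) Suppose that all $f'(x)$ lie in the convex hull of a given number $b$ of unknown matrices of norm at most $L_0$, and that this hull consists of Cartesian $P_0$-matrices. Then $O(bmn^3\Gamma)$ evaluations suffice.*

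**Proof.** In (i), use the sets
$$\{[M+D\ \ {-I}]:\ D\text{ block diagonal},\ D+D^T\succeq0,\ \|D\|\le L_0\},$$
indexed by $\theta=M/L_0$ for all admissible $M$, so that $k=n^2$. In (ii), index the admissible hulls by their generators divided by $L_0$, so that $k=bn^2$. In both cases $L=3nL_0$ is suitable, and each member has the form $[M'\ \ {-I}]$ with $M'$ a Cartesian $P_0$-matrix of norm at most $2L_0$.

It remains to find $\beta$. Write $u=Et$ as in Lemma 4. Then $E^TM'E$ is a $P_0$-matrix, so $\det(I+E^TM'E)\ge1$ and
$$\|(I+M')u\|\ge\|(I+E^TM'E)t\|\ge(1+2L_0)^{1-m}\|u\|.$$
The equations $\xi+\eta=a_1$ and $M'\xi-\eta=a_2$ give $(I+M')\xi=a_1+a_2$ and $\eta=a_1-\xi$. Hence we may take $\beta=3(1+2L_0)^{m-1}$ and apply Theorem 10(i). □

**Remark 12** *(i) Corollary 11 includes problems with infinite handicap. An example is $K=R^2_+$ and $f(x)=(x_2,0)$.*

*(ii) Theorem 10 uses the cones only through Property 1 and the identity $\psi_0=2\Pi_K-\mathrm{id}$. It therefore holds for any product of closed convex cones, with $s$ in the dual cone and $\psi_\mu$ replaced by $2\Pi_K-\mathrm{id}$. Each evaluation then includes one projection.*

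*(iii) These results count evaluations only. Step 1 is a search over exponentially large sets. By the next section, a polynomial-time method for the same problems would solve the P-LCP in polynomial time.*

## 5 Equivalence with the P-LCP

We first approximate the projection onto a second-order cone by a small LCP. The folding inequalities below are due to Ben-Tal and Nemirovski [11], and rational versions appear in [17].

**Lemma 13** *Given $d\ge1$ and a rational $\alpha\in(0,1)$, one can compute, in time polynomial in $d$ and the bit length of $\alpha$, a rational matrix $Z$ with $d$ columns and $O(d\log(2d/\alpha))$ rows and a rational positive definite matrix $S$ with the following property. If*
$$y\ge0,\qquad Zx+Sy\ge0,\qquad y^T(Zx+Sy)=0, \tag{7}$$
*then $v=x-Z^Ty$ satisfies $\|x-\Pi_{K^d}(v)\|\le\alpha\|v\|$.*

**Proof.** Put $\sigma=\alpha^2/36$ and choose $\ell=O(\log(2d/\alpha))$ with $(1+2^{1-\ell})^d\le1+\sigma$. The angles $\vartheta_j=2\arctan2^{-j}$ have rational sines and cosines. They satisfy $\vartheta_0=\pi/2$ and $\vartheta_{j-1}/2\le\vartheta_j\le2^{1-j}$.

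For a pair of reals $(a,b)$, introduce variables $\xi_0,\eta_0,\dots,\eta_\ell,c$. Abbreviate $\xi_j=\xi_{j-1}\cos\vartheta_j+\eta_{j-1}\sin\vartheta_j$, and impose
$$\begin{gathered}\xi_0\ge|a|,\qquad\eta_0\ge|b|,\qquad c\ge|\xi_\ell|+|\eta_\ell|,\\ \eta_j\ge|\eta_{j-1}\cos\vartheta_j-\xi_{j-1}\sin\vartheta_j|\qquad(1\le j\le\ell).\end{gathered} \tag{8}$$
These amount to $O(\ell)$ homogeneous linear inequalities. If each is violated by at most $\gamma$, then, since rotations preserve length,
$$\|(a,b)\|\le c+(\ell+3)\gamma .$$
If the variables are instead defined by equality in (8), then by induction $(\xi_j,\eta_j)$ has length $\|(a,b)\|$ and polar angle in $[0,\vartheta_j]$. In that case $c\le(1+2^{1-\ell})\|(a,b)\|$.

Write $x=(x_0,\dots,x_{d-1})$ in coordinates and put $c_0=0$. For $i=1,\dots,d-1$, apply (8) to $(c_{i-1},x_i)$ and call its last variable $c_i$. Add $x_0\ge c_{d-1}$. This gives a system $Zx+Uu\ge0$, where $u$ has at most $n'=d(\ell+3)$ entries. The two estimates above show:

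(a) if each inequality is violated by at most $\gamma$, then $x+n'\gamma e\in K^d$;

(b) if $\hat x\in K^d$ and $\|\hat x\|\le1$, then $(\hat x+\sigma e,\hat u)$ is feasible for some $\hat u$ with $\|\hat u\|\le2\sqrt{n'}$.

Set $\gamma=\sigma/n'$ and $S=\gamma^{-2}UU^T+\gamma^2I$. Given (7), put $u=\gamma^{-2}U^Ty$. Then (7) says that $y=\gamma^{-2}(Zx+Uu)_-$, where $a_-=\max\{0,-a\}$ componentwise. Consequently $(x,u)$ is a stationary point, and hence a minimizer, of the convex function
$$\mathcal E(x',u')=\|x'-v\|^2+\gamma^2\|u'\|^2+\gamma^{-2}\|(Zx'+Uu')_-\|^2 .$$

If $v=0$, then $x=0$. Otherwise we may scale so that $\|v\|=1$. Let $\hat x=\Pi_{K^d}(v)$ and $\Delta=\|\hat x-v\|\le1$. From $\mathcal E(x,u)\le\mathcal E(0,0)=1$ and (a) we get $x+\sigma e\in K^d$. Comparison with the point in (b) gives $\|x-v\|\le\Delta+3\sigma$. By the projection inequality,
$$\|x+\sigma e-\hat x\|^2\le\|x+\sigma e-v\|^2-\Delta^2\le(\Delta+4\sigma)^2-\Delta^2\le24\sigma .$$
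Hence $\|x-\hat x\|\le6\sqrt\sigma=\alpha$. □

**Theorem 14** *Each of the following problems reduces to the other in polynomial time, with a single call. All numerical data are rational and written in binary.*

*(I) Given $K$, $\varepsilon\in(0,1)$ and $F(w)=Qw+q$, where $Q$ has the Cartesian mixed $P_0$-property, find $z=(\mu,w)$ with $\mu\ge0$ and $\|G(z)\|\le\varepsilon$.*

*(II) Given an LCP with a $P$-matrix, find its exact solution.*

**Proof.** *(I) reduces to (II).* Put $\mu=\varepsilon/(8m)$, $\tilde x=x+\mu s$ and $\tilde s=s+\mu x$. Then
$$\phi(\mu,x,s)=\tilde x+\tilde s-\psi_\mu(\tilde x-\tilde s).$$
For each $\tilde s$, the square linear system $F(w)=0$, $s+\mu x=\tilde s$ has a unique solution. Indeed, a solution $(\xi,\eta,\varphi)$ of the homogeneous system has $\eta=-\mu\xi$, and so vanishes by Definition 2. Solving the system gives $\tilde x=M\tilde s+b$ with rational $M$ and $b$.

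The matrix $M$ is a Cartesian $P$-matrix. To see this, let $(\xi,\eta,\varphi)\in\ker Q$ correspond to a direction $\tilde\eta=\eta+\mu\xi\ne0$, so that $M\tilde\eta=\xi+\mu\eta$. The block given by Definition 2 satisfies
$$\langle\tilde\eta_i,(M\tilde\eta)_i\rangle=(1+\mu^2)\langle\xi_i,\eta_i\rangle+\mu(\|\xi_i\|^2+\|\eta_i\|^2)>0 .$$

Compute a rational $\beta\ge\max\{2,\|J(0,Q)^{-1}\|\}$ of polynomial bit length, and put
$$\delta=\delta(\mu),\qquad\alpha=\frac{\delta\varepsilon}{24(1+\|q\|_1)}.$$
Apply Lemma 13 to each cone, and assemble the results into block diagonal matrices $Z$ and $S$. Consider the LCP
$$y\ge0,\qquad\hat My+Zb\ge0,\qquad y^T(\hat My+Zb)=0,\qquad\hat M=ZMZ^T+S. \tag{9}$$
It is constructed in polynomial time. For $y\ne0$ and $\tilde\eta=Z^Ty$, its blocks satisfy
$$\langle y_i,(\hat My)_i\rangle=\langle\tilde\eta_i,(M\tilde\eta)_i\rangle+y_i^TS_iy_i .$$
This is positive for some $i$: use the Cartesian $P$-property if $\tilde\eta\ne0$, and any nonzero block of $y$ otherwise. Some coordinate of $y$ thus has a positive product with the same coordinate of $\hat My$. So $\hat M$ is a $P$-matrix.

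Let $y$ solve (9). Put $\tilde s=Z^Ty$, let $w$ be the corresponding solution of $F(w)=0$, and put $v=\tilde x-\tilde s$. Then (7) holds in each block with $\tilde x$ in place of $x$. Since
$$\tilde x+\tilde s-\psi_0(v)=2(\tilde x-\Pi_K(v))\quad\text{and}\quad\|v\|\le\sqrt2\|w\|,$$
Lemma 13 and Property 1 give $\|\Phi(\mu,w)\|\le3\alpha\|w\|+\varepsilon/4$. By Lemma 6 with the single set $\{Q\}$,
$$\delta\|w\|\le\|H_\mu(w)\|+\|H_\mu(0)\|\le3\alpha\|w\|+1+\|q\|.$$
Hence $\|w\|\le2(1+\|q\|)/\delta$ and $\|\Phi(\mu,w)\|\le\varepsilon/2$. As $\exp(\mu)-1\le\varepsilon/4$, we have $\|G(\mu,w)\|\le\varepsilon$.

*(II) reduces to (I).* Given a $P$-matrix $M$ and a vector $q$, take $K=R^n_+$ and $F=Mx+q-s$. The solution $w^*$ is rational, with polynomial bit length by Cramer's rule. For diagonal $W$ with entries in $[-1,1]$,
$$(-1)^n\det J(W,Q)=\det\big(I-W+(I+W)M\big).$$
The right side is affine in each entry of $W$. At each vertex of the cube it is $2^n$ times a principal minor of $M$, where the empty minor is $1$. We can therefore compute a positive lower bound $\delta_0$, of polynomial bit length, for the singular values of all these matrices.

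If $\|G(z)\|\le\varepsilon\le\min\{1,\delta_0\}/4$, then $\mu\le\varepsilon$. By (2) and (3),
$$\delta_0\|w-w^*\|\le\varepsilon+2\varepsilon(\|w\|+\sqrt n),$$
and so
$$\|w-w^*\|\le\frac{2\varepsilon}{\delta_0}\big(1+2\|w^*\|+2\sqrt n\big).$$
For a suitable $\varepsilon$ of polynomial bit length, continued fractions recover $w^*$ from $w$. □

## 6 Conclusion

We have studied the cost of solving the SOCCP (1) under the Cartesian mixed $P_0$-property, with the following results.

- If the Jacobians lie in a compact convex Cartesian mixed $P_0$ set from a given Lipschitz family, polynomially many inexact values of $F$ suffice to reach $\|G(z)\|\le\varepsilon$.
- Under that assumption the method needs no derivatives, no bound on the handicap and no separate condition on level sets. The norm bounds enter only through their logarithms.
- For affine rational data, reaching $\|G(z)\|\le\varepsilon$ is possible in polynomial time if and only if the P-LCP can be solved in polynomial time.

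We have not settled whether the evaluation bound holds for an arbitrary unknown convex set, or whether Theorem 14 extends to semidefinite blocks.
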